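\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Critical limits of homogeneous polynomial forms\\ and memory in logarithmic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Taqqu proved a central limit theorem, with normalization $\sqrt{N\ln N}$, for discrete chaos processes of order $k\ge2$ at the boundary between short and long memory. Their kernels are homogeneous and dominated by certain products of powers. We replace the domination by a weaker regularity condition, which holds in particular for every positive, coordinatewise nonincreasing, square summable kernel of the critical exponent. In this class, all subsequential limits of the standardized sums are Brownian motions with a random variance, determined by a Gaussian chaos of order $k-1$ running in logarithmic time. Every normalization $\sqrt N(\ln N)^H$, $0<H<1$, occurs, but the limit is never Gaussian unless $H=1/2$. We prove a lower bound for the fourth moment of the limit, and attain it for every $k$ and $H$. An explicit family of kernels shows exactly how large a logarithmic factor can replace the domination by powers. Finite variance of the noise suffices for the finite-dimensional distributions, and a moment of order $2+\delta$ for convergence in $D[0,1]$.
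\end{abstract}

\section{Introduction}

Bai and Taqqu \cite{BT16} studied the partial sums $S_N=X(1)+\dots+X(N)$ of the discrete chaos process
\begin{equation}\label{eq:X}
X(n)=\sum_{i_1,\dots,i_k\ge1}a(i_1,\dots,i_k)\,\epsilon_{n-i_1}\cdots\epsilon_{n-i_k},\qquad k\ge2 .
\end{equation}
Here the $\epsilon_i$ are i.i.d.\ and standardized, and $a$ is symmetric and vanishes on the diagonals. Off the diagonals, $a$ behaves like a homogeneous function $g$ with exponent $-(k+1)/2$, the exponent which separates short from long memory. They assumed that $\E|\epsilon_0|^3<\infty$, that $g$ is a.e.\ continuous, that
\[
C_g=\int_{\R_+^k}g(x)g(x+\one)\,dx>0,\qquad \one=(1,\dots,1),
\]
and that $|g|$ is bounded by a finite linear combination of products
\begin{equation}\label{eq:powers}
x_1^{\gamma_1}\cdots x_k^{\gamma_k},\qquad -1<\gamma_j<-\tfrac12,\qquad \gamma_1+\dots+\gamma_k=-\tfrac{k+1}2 .
\end{equation}
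Using the universality theorem of \cite{NPR}, they showed that $S_{[Nt]}/\sqrt{N\ln N}$ converges to a Brownian motion. The same normalization appears in the boundary case of Breuer and Major \cite{BM}. The linear process at the boundary requires $\sqrt N\ln N$ instead. The closing remark of \cite{BT16} asks whether a nonlinear process can have another normalization, and observes that the bound (\ref{eq:powers}) rules this out.

We examine what happens without that bound. The critical exponent turns out not to determine the limit. In logarithmic coordinates, $g$ defines a stationary Gaussian chaos $\xi$ of order $k-1$, and $S_N$ is governed by the integral of $\xi$ up to time $\ln N$. The bound (\ref{eq:powers}) forces $\xi$ to have short memory. In general $\xi$ may have long memory, and its past then survives in the limit as a random variance.

Our results concern the \emph{admissible} coefficients of Definition \ref{Def:adm}. These include the coefficients of \cite{BT16} with $C_g>0$, and those given by any positive, coordinatewise nonincreasing, square summable critical kernel. Within this class we prove the following.
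\begin{enumerate}
\item Every subsequential limit of the standardized sums is $\sqrt V B(t)$, where $B$ is a Brownian motion and $V$ is independent of $B$ (Theorem \ref{Thm:limit}).
\item The normalizations compatible with a Gaussian limit are exactly those equivalent to $\sqrt{N\ln N\,\ell(\ln N)}$ with $\ell$ slowly varying. The normalization of the linear case is never reached, but can be approached arbitrarily closely (Theorems \ref{Thm:lower} and \ref{Thm:attain}).
\item If $\Var S_N\sim N(\ln N)^{2H}$, $0<H<1$, then each limit $Y$ of $S_N/\sqrt{\Var S_N}$ satisfies
\[
\E Y^4\ge3+6\theta_H^2,\qquad \theta_H=1-\frac{\Gamma(2H)\sin(\pi H)}{\Gamma(H+1/2)^2},
\]
and $\theta_H>0$ unless $H=1/2$. Equality is attained for every $k$ and $H$ (Theorems \ref{Thm:lower} and \ref{Thm:attain}).
\item Place the exponents in (\ref{eq:powers}) at the excluded corner $(-1,-\frac12,\dots,-\frac12)$ and insert a logarithm to the power $-\beta$, as in (\ref{eq:gbeta}). The theorem of \cite{BT16} persists if $\beta>k/2$, its normalization changes at $\beta=k/2$, and Gaussianity fails if $(k-1)/2<\beta<k/2$ (Theorem \ref{Thm:threshold}).
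\end{enumerate}

The closest earlier work that we know is \cite{BT17}, where the law of $\sqrt{1-\theta+\theta\zeta^2}\,B(t)$, with $\zeta$ standard normal, appears as a limit of generalized Rosenblatt processes whose two exponents move to the corner $(-1,-\frac12)$. See \cite{BN} for related limits of higher order. Those results concern families of self-similar processes with a varying parameter, whereas ours concern the sums of one fixed stationary sequence. Our first step is a triangular martingale approximation in the manner of Wu and Woodroofe \cite{WW}. It is known that such an approximation need not yield a central limit theorem; see Voln\'y \cite{Vo}. We also adapt a slow variation argument from \cite[Lemma 1]{WW}, and Ibragimov's estimate of the largest coefficient in the sum of a linear process \cite[Theorem 18.6.5]{IL}.

Section \ref{Sec:forms} contains a mixed normal limit theorem for polynomial forms. The setting and the critical limit theorems are given in Sections \ref{Sec:setting} and \ref{Sec:statement}, and their proofs in Sections \ref{Sec:p1}--\ref{Sec:p4}.

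\section{Polynomial forms with a remote past}\label{Sec:forms}

Throughout, $(\epsilon_i)_{i\in\Z}$ are i.i.d.\ with mean $0$ and variance $1$, $\R_+=(0,\infty)$ and $\Z_+=\{1,2,\dots\}$. We write $\|\cdot\|$ for the $L^2$ norm on the relevant space, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $|\cdot|$ for the maximum norm of a vector. The constants $c,C>0$ may change from line to line. We denote by $I_q$ the multiple Wiener--It\^o integral with respect to a Brownian random measure $W$ on $\R$. The standard Brownian motion $B$ and the standard normal variable $\zeta$ are independent of each other and of everything else.

For $q\ge1$ and a symmetric, square summable $f$ on $\Z_+^q$ vanishing on the diagonals, put
\[
Q_i(f)=\sum_{d\in\Z_+^q}f(d)\,\epsilon_{i-d_1}\cdots\epsilon_{i-d_q},\qquad\text{so that}\quad \E Q_i(f)^2=q!\|f\|^2 .
\]
We identify $f$ with the step function $f(\lceil y\rceil)$ on $\R_+^q$. The following facts are standard.

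\begin{Lem}\label{Lem:forms}
Let $Q(Z)=\sum_{j_1<\dots<j_q}f(j_1,\dots,j_q)Z_{j_1}\cdots Z_{j_q}$, where the $Z_j$ are independent and centered with variances at most $1$.
\begin{enumerate}
\item[(a)] If $(Z_j')$ is another such sequence, the pairs $(Z_j,Z_j')$ are independent and $\|Z_j-Z_j'\|\le\eta$, then $\|Q(Z)-Q(Z')\|\le q\eta\|f\|$.
\item[(b)] For $r\ge2$, one has $\|Q(Z)\|_r\le C_{q,r}\|f\|\sup_j\|Z_j\|_r^q$.
\item[(c)] If $\|f\|$ stays bounded and the $Z_j^2$ stay in a uniformly integrable family, then $Q(Z)^2$ stays in a uniformly integrable family.
\end{enumerate}
\end{Lem}
\begin{proof}
The differences $\prod Z_{j_l}-\prod Z'_{j_l}$ are orthogonal for distinct index sets, and each has norm at most $q\eta$. This gives (a). For (b), group the terms by their largest index, apply the inequalities of Burkholder and Minkowski, and use induction on $q$. For (c), let $Z'_j$ be the centered truncation of $Z_j$ at a large level. Then $Q(Z')$ is uniformly close to $Q(Z)$ in $L^2$ by (a), and bounded in $L^4$ by (b).
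\end{proof}

Let $p=p_N\ge2$ be integers tending to infinity. The \emph{near} intervals are $(d-1,d]$ with $p^2<d\le N/p$, and the \emph{far} intervals are $(lNp,(l+1)Np]$ with $l\ge p^2$, where $d$ and $l$ are integers. A \emph{cell} is a product of $q$ distinct intervals of these two kinds.

\begin{Thm}\label{Thm:mixed}
Let $w_N$ be symmetric functions on $\R_+^q$, constant on each cell and zero outside the cells, with $q!\|w_N\|^2\to1$. Put
\[
\Lambda_N=\E\big[I_q(w_N)^2\,\big|\,W(A),\ A\subset(N,\infty)\big].
\]
If $\Lambda_N\to V$ in distribution along a subsequence, then along it the finite-dimensional distributions of $N^{-1/2}\sum_{0\le i<[Nt]}\epsilon_iQ_i(w_N)$, $0\le t\le1$, converge to those of $\sqrt VB(t)$.
\end{Thm}

\begin{proof}
For a near or far interval $I$, let $\eta_{i,I}=|I|^{-1/2}\sum_{d\in I\cap\Z}\epsilon_{i-d}$, where $|I|$ is its length. Then
\[
Q_i(w_N)=\sum_{\mathcal I}c(\mathcal I)\prod_{I\in\mathcal I}\eta_{i,I},\qquad \sum_{\mathcal I}c(\mathcal I)^2=q!\|w_N\|^2,
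\]
where $\mathcal I$ runs over the sets of $q$ intervals.

\emph{Step 1: freezing the far variables.} For $0\le i<N$, define $\widetilde Q_i$ by replacing $\eta_{i,I}$ with $\eta_{0,I}$ for every far $I$. Before and after this replacement, the variables are normalized sums over disjoint sets of indices. The two families thus define isometries $M,M'$ from $\ell^2(\text{intervals})$ into $\ell^2(\Z)$. Shifting by $i$ a function which is constant on blocks of length $Np$ changes it at only $i$ sites per block, so $\|M-M'\|\le2\sqrt{i/(Np)}\le2/\sqrt p$. The kernels of $Q_i(w_N)$ and $\widetilde Q_i$ are the images of one symmetric array under $M^{\otimes q}$ and $M'^{\otimes q}$, and both vanish on the diagonals. Hence $\|Q_i(w_N)-\widetilde Q_i\|\le C/\sqrt p$. By orthogonality, we may replace $Q_i(w_N)$ by $\widetilde Q_i$ in the theorem.

\emph{Step 2: the conditional variance.} Let $\mathcal R$ be generated by the far variables $\eta_{0,I}$. We can write
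\[
\widetilde Q_i=\sum_{\mathcal J}P_{\mathcal J}\prod_{I\in\mathcal J}\eta_{i,I},\qquad \Lambda_N':=\E[\widetilde Q_0^2\mid\mathcal R]=\sum_{\mathcal J}P_{\mathcal J}^2 ,
\]
where $\mathcal J$ runs over sets of near intervals and $P_{\mathcal J}$ is a form of order $q-\#\mathcal J$ in the far variables. Given $\mathcal R$, the sequence $\widetilde Q_i$ is stationary and $[N/p]$-dependent. Squares of normalized sums of the $\epsilon_i$ are uniformly integrable. By Lemma \ref{Lem:forms}(c), so are $\widetilde Q_0^2$ and $\epsilon_0^2\widetilde Q_0^2$, as $N$ varies.

Fix real $z_1,\dots,z_m$ and $t_1,\dots,t_m\in[0,1]$. Put $\lambda_i=\sum_jz_j1_{\{i<[Nt_j]\}}$ and $v=\Var\sum_jz_jB(t_j)$. Truncating $\widetilde Q_i^2$ at a level $b$ and bounding the conditional variance of the truncated sum gives
\[
\E\Big|\frac1N\sum_{i=0}^{N-1}\lambda_i^2(\widetilde Q_i^2-\Lambda_N')\Big|\le C\,\E(\widetilde Q_0^2-b)_++Cb\,(p^{-1}+N^{-1})^{1/2}.
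\]
Therefore the martingale differences $D_i=N^{-1/2}\lambda_i\epsilon_i\widetilde Q_i$ satisfy
\begin{equation}\label{eq:mart}
\E\Big|\sum_i\E[D_i^2\mid\text{past}]-v\Lambda_N'\Big|+\sum_i\E\big[D_i^2\min(1,|D_i|)\big]\to0 .
\end{equation}

\emph{Step 3: the martingale central limit theorem.} By a subsequence argument, \cite[Corollary 3.1]{HH} has the following uniform form. Suppose that for a finite martingale difference sequence the left side of (\ref{eq:mart}) is small, with $v\Lambda'_N$ replaced by a constant $a$. Then $\E\exp(\mathrm i\sum D_i)$ is close to $e^{-a/2}$, uniformly for $a$ in a bounded set. We apply this conditionally on $\mathcal R$, which is independent of all the other variables involved. Since $\Lambda_N'$ is tight,
\[
\E\exp\Big(\mathrm i\sum_iD_i\Big)-\E\exp(-v\Lambda_N'/2)\to0 .
\]

\emph{Step 4: passing to Gaussian variables.} The far $\eta_{0,I}$ are i.i.d., have variance $1$ and are asymptotically normal. They can therefore be coupled, independently for different $I$, with standard normal variables at $L^2$ distance $o(1)$. Substituting these normal variables in $\sum P_{\mathcal J}^2$ produces the law of $\Lambda_N$. By Lemma \ref{Lem:forms}(a) and the Cauchy--Schwarz inequality, the substitution changes $\sum P_{\mathcal J}^2$ by $o(1)$ in $L^1$. Hence $\E\exp(\mathrm i\sum D_i)\to\E e^{-vV/2}$, as required.
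\end{proof}

\section{Application: the boundary in logarithmic time}

\subsection{The setting}\label{Sec:setting}

Fix $k\ge2$ and put $q=k-1$. In (\ref{eq:X}) we take
\[
a=g\,L\,1_{D^c},
\]
where $D^c$ is the set of points with distinct coordinates, $g$ is a symmetric Borel function on $\R_+^k$ with $g(\lambda x)=\lambda^{-(k+1)/2}g(x)$ for $\lambda>0$, and $L$ is symmetric with $L(i)\to1$ as $|i|\to\infty$. The \emph{profile} of $g$ is
\[
\varphi(u)=e^{(u_1+\dots+u_q)/2}\,g(1,1+e^{u_1},\dots,1+e^{u_q}),\qquad u\in\R^q .
\]
By homogeneity, with logarithms taken coordinatewise,
\begin{equation}\label{eq:profile}
g(x,x\one+y)=x^{-1}(y_1\cdots y_q)^{-1/2}\,\varphi\big(\ln y-(\ln x)\one\big),\qquad x>0,\ y\in\R_+^q .
\end{equation}
Conversely, every symmetric $\varphi$ defines a kernel through (\ref{eq:profile}), if we set $g=0$ where the smallest coordinate is not unique. Define
\[
A_Tf(u)=\int_0^Tf(u-s\one)\,ds,\qquad F_T=A_T\varphi,\qquad s_T=\|F_T\| .
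\]

Some regularity is needed, since $a$ depends only on the values of $g$ on a null set. For $0<\delta\le1$ and $s\in\R$, let
\begin{gather*}
\varphi^*(u)=\sup_{|v-u|<1}|\varphi(v)|,\qquad \omega_\delta(u)=\sup_{|v-u|<\delta}|\varphi(v)-\varphi(u)|,\qquad \tau(s)=\|\varphi^*1_{\{\min u<-s\}}\|,\\
\rho(\delta)=\delta+\sup_{\min i\ge1/\delta}|L(i)-1|,\qquad \Omega_\delta=\omega_\delta+\rho(\delta)\varphi^* .
\end{gather*}

\begin{Def}\label{Def:adm}
The coefficient $a$ is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\varphi^*\in L^2(\R^q)$ and $\int_0^\infty\tau(s)\,ds<\infty$;
\item[(A2)] $s_T\to\infty$, and there are integers $p=p(T)\to\infty$ such that $\ln p=o(s_T)$ and $\|A_T\Omega_{1/p}\|=o(s_T)$ as $T\to\infty$.
\end{enumerate}
\end{Def}

\begin{Pro}\label{Pro:adm}
Each of the following conditions implies admissibility.
\begin{enumerate}
\item[(a)] $g>0$, $\sum_{i\in\Z_+^k}g(i)^2<\infty$, and $\ln g(e^{u_1},\dots,e^{u_k})$ is Lipschitz. The Lipschitz property is automatic if $g>0$ is nonincreasing in each variable.
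\item[(b)] (A1) holds, $L\equiv1$, $\|\omega_\delta\|=O(\delta^\eta)$ for some $\eta\in(0,1]$, and $s_T/\ln T\to\infty$.
\end{enumerate}
\end{Pro}
\begin{proof}
(a) If $g$ is nonincreasing and $|\ln z-\ln x|\le\delta$, then $g(z)\le g(e^{-\delta}x)=e^{\delta(k+1)/2}g(x)$. This proves the last assertion. Under the Lipschitz condition, $\ln\varphi$ is Lipschitz too, so $\varphi^*\le C\varphi$ and $\Omega_\delta\le C\rho(\delta)\varphi$. Moreover $\sum g(i)^2$ is comparable to $\int_{(1,\infty)^k}g^2$, which equals $k\|\varphi\|^2$ by (\ref{eq:profile}). For $u_1<0$ and $u_1'\in(-1,0)$ we have $\varphi(u)\le Ce^{u_1/2}\varphi(u_1',u_2,\dots,u_q)$. Hence $\tau(s)\le Ce^{-s/2}$ for $s\ge0$, and (A1) holds. For any nonnegative profile,
\begin{equation}\label{eq:positive}
s_T^2\ge[T]\,s_1^2 ,
\end{equation}
because $F_T$ dominates a sum of $[T]$ translates of $F_1\ge0$. Thus (A2) holds with $p=\lceil T\rceil$.

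(b) With $p=\lceil T^{1/\eta}\rceil$, one has $\|A_T\Omega_{1/p}\|\le T\|\Omega_{1/p}\|=O(1)$.
\end{proof}

To an admissible coefficient we attach the stationary process $\xi(s)=I_q(\varphi(s\one-\cdot))$ and its integral
\[
U_T=\int_0^T\xi(s)\,ds=I_q\big(F_T(T\one-\cdot)\big),\qquad \E U_T^2=q!\,s_T^2 .
\]
Let $\mathcal G_t$ be generated by $W$ on $(-\infty,t]$. For large $T$, put
\[
V_T=\frac{\E[U_T^2\mid\mathcal G_0]}{\E U_T^2}.
\]
Then $\E V_T=1$, and $V_T$ is bounded in every $L^r$ by hypercontractivity.

Finally, let $B_H$ be a standard fractional Brownian motion on $\R$, and let $\theta_H$ be the variance of $\E[B_H(1)\mid B_H(t),\,t\le0]$. In the Mandelbrot--Van Ness representation, $B_H$ and the driving noise generate the same past (see \cite{GN,PT}). Consequently, with $\psi_H(t)=t_+^{H-1/2}-(t-1)_+^{H-1/2}$ and $t_+^0=1_{\{t>0\}}$,
\begin{equation}\label{eq:theta}
\theta_H=\frac{\int_1^\infty\psi_H^2}{\int_0^\infty\psi_H^2}=1-\frac{\Gamma(2H)\sin(\pi H)}{\Gamma(H+1/2)^2}.
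\end{equation}
This vanishes only for $H=1/2$.

\subsection{Statement of the limit theorems}\label{Sec:statement}

Write $\sigma_N^2=\Var S_N$ and $Y_N(t)=S_{[Nt]}/\sigma_N$, $0\le t\le1$. The symbol $\Rightarrow$ means convergence of the finite-dimensional distributions, together with weak convergence in $D[0,1]$ whenever $\E|\epsilon_0|^{2+\delta}<\infty$ for some $\delta>0$.

\begin{Thm}[Form of the limit]\label{Thm:limit}
If $a$ is admissible, then $X(n)$ is well defined in $L^2$ and
\[
\sigma_N^2\sim k\,k!\,N\,s_{\ln N}^2 .
\]
If $V_{\ln N}\to V$ in distribution along a subsequence, then $Y_N\Rightarrow\sqrt VB$ along it. Every subsequence contains such a further subsequence.
\end{Thm}

\begin{Thm}[Lower bound]\label{Thm:lower}
Let $a$ be admissible.
\begin{enumerate}
\item[(a)] $\sigma_N^2=o(N(\ln N)^2)$.
\item[(b)] There are constants $b_N>0$ such that $S_N/b_N$ converges in distribution to $N(0,1)$ if and only if $\Var V_T\to0$. In that case $Y_N\Rightarrow B$, and
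\[
b_N^2\sim\sigma_N^2\sim N\ln N\;\ell(\ln N)
\]
for a slowly varying function $\ell$.
\item[(c)] Suppose $\sigma_N\sim\sqrt N\,R(\ln N)$, where $R$ is regularly varying with index $H\in(0,1)$. Then every subsequential limit $Y$ of $S_N/\sigma_N$ has mean $0$ and variance $1$, and
\[
\E Y^4\ge3+6\theta_H^2 .
\]
\end{enumerate}
\end{Thm}

The next result shows that none of the three parts can be improved.

\begin{Thm}[Sharpness]\label{Thm:attain}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] For every $H\in(0,1)$ and every $R$ regularly varying with index $H$, there is an admissible coefficient, with $g$ continuous and $L\equiv1$, such that
\[
\sigma_N\sim\sqrt N\,R(\ln N)\qquad\text{and}\qquad Y_N\Rightarrow\sqrt{1-\theta_H+\theta_H\zeta^2}\;B .
\]
At $t=1$ this limit has fourth moment $3+6\theta_H^2$. For $H=1/2$ it is $B$.
\item[(b)] For every sequence $r_N\to0$, there is an admissible coefficient with $\sigma_N^2\ge r_NN(\ln N)^2$ for all large $N$.
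\end{enumerate}
\end{Thm}

The transition can be seen on the explicit kernels
\begin{equation}\label{eq:gbeta}
g_\beta(x)=\frac{1}{\sqrt{(\min x)\,x_1\cdots x_k}}\Big(1+\ln\frac{\max x}{\min x}\Big)^{-\beta},\qquad\beta>0 .
\end{equation}
Each product (\ref{eq:powers}) is at most $((\min x)\,x_1\cdots x_k)^{-1/2}(\max x/\min x)^{-\eta}$ for some $\eta>0$, and hence is $O(g_\beta)$ for every $\beta$.

\begin{Thm}[Threshold]\label{Thm:threshold}
The kernel $g_\beta$ is square summable on $\Z_+^k$ if and only if $\beta>(k-1)/2$. In each of the following cases, $a$ is admissible.
\begin{enumerate}
\item[(a)] If $\beta>k/2$, $g$ is a.e.\ continuous, $|g|\le Cg_\beta$ and $C_g>0$, then $\sigma_N^2\sim2\,k!\,C_g\,N\ln N$ and $Y_N\Rightarrow B$.
\item[(b)] If $\beta=k/2$ and $g=g_\beta$, then $Y_N\Rightarrow B$, but
\[
\sigma_N^2\sim\begin{cases}4N\ln N\,(\ln\ln N)^2,&k=2,\\[2pt] \dfrac{4k\,k!\,(k-1)}{k-2}\,N\ln N\,\ln\ln N,&k\ge3.\end{cases}
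\]
\item[(c)] If $(k-1)/2<\beta<k/2$ and $g=g_\beta$, let $H=(k+1)/2-\beta\in(\frac12,1)$ and
\[
Z(t)=I_{k-1}\Big(\int_0^t\big(\max_j(s-x_j)\big)^{-\beta}1_{\{s>\max x\}}\,ds\Big),
\]
a generalized Hermite process of order $k-1$ and index $H$ in the sense of \cite{BT14}. Then
\[
\sigma_N^2\sim k^2\,\E Z(1)^2\,N(\ln N)^{2H},\qquad Y_N\Rightarrow\Big(\frac{\E[Z(1)^2\mid\mathcal G_0]}{\E Z(1)^2}\Big)^{1/2}B,
\]
and the limit is not Gaussian.
\end{enumerate}
\end{Thm}

\begin{Rem}
Part (a) contains Theorem 3.3 of \cite{BT16}, under weaker assumptions on both the kernel and the noise. The factor $k!$ comes from the covariance formula for symmetric forms; it is omitted from the constant stated there.
\end{Rem}

\begin{Rem}
The limits are universal, in that they do not depend on the law of $\epsilon_0$. When $k=2$, $U_T$ is Gaussian, so all of them have the form $\sqrt{1-\theta+\theta\zeta^2}\,B$ with $0\le\theta\le1$.
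\end{Rem}

\subsection{Proof of Theorem \ref{Thm:limit}}\label{Sec:p1}

We first show that $F_T$ has little mass on three kinds of exceptional sets.

\begin{Lem}\label{Lem:thin}
Assume (A1). For $T>0$, $b\ge1$, $z\in\R$ and $0<\delta\le1$,
\begin{align}
\|F_T1_{\{\min u\le b\}}\|&\le Cb,\label{eq:low}\\
\|F_T1_{\{z\le u_1\le z+b\}}\|^2&\le Cb\,s_T,\label{eq:slab}\\
\|F_T1_{\{|u_1-u_2|<\delta^2\}}\|^2&\le4\delta s_T^2+2\|A_T\omega_\delta\|^2\qquad(q\ge2).\label{eq:strip}
\end{align}
\end{Lem}
\begin{proof}
By Minkowski's inequality, the left side of (\ref{eq:low}) is at most $\int_0^T\tau(s-b)\,ds\le b\|\varphi^*\|+\int_0^\infty\tau$.

Let $\mu(z)=\int_{z\le u_1\le z+1}F_T^2$. Since $\|F_T(\cdot+\one)-F_T\|\le2\|\varphi\|$ and $\mu(z+j)\to0$,
\[
\mu(z)\le\sum_{j\ge0}|\mu(z+j+1)-\mu(z+j)|\le\int|F_T(u+\one)^2-F_T(u)^2|\,du\le4\|\varphi\|s_T .
\]
Adding $\lceil b\rceil$ such bounds gives (\ref{eq:slab}).

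For $0<t<\delta$ and $e_1=(1,0,\dots,0)$, we have $F_T(u)^2\le2F_T(u+te_1)^2+2(A_T\omega_\delta(u))^2$. Average over $t$ and integrate over the strip $|u_1-u_2|<\delta^2$. For fixed $v$, the set of $t$ for which $v-te_1$ lies in the strip has length at most $2\delta^2$. This gives (\ref{eq:strip}).
\end{proof}

For $m\ge1$ and $d\in\Z_+^q$, put $a_m(d)=a(m,m\one+d)$, and let $h_N=\sum_{m=1}^{N-1}a_m$.

\begin{Lem}\label{Lem:martingale}
Assume (A1). Then $\|a_m\|\le C/m$, the process $X(n)$ is well defined, and
\begin{equation}\label{eq:hlow}
\|h_N1_{\{\min d\le p^2\}}\|\le C\ln p\qquad(p\ge2).
\end{equation}
Moreover,
\[
\max_{n\le N}\Big\|S_n-k\sum_{i=0}^{n-1}\epsilon_iQ_i(h_N)\Big\|\le C\sqrt N .
\]
\end{Lem}
\begin{proof}
If $d_j\le z_j<d_j+1$ for all $j$, then (\ref{eq:profile}) gives
\[
|a_m(d)|\le Cm^{-1}(z_1\cdots z_q)^{-1/2}\varphi^*(\ln z-(\ln m)\one).
\]
Squaring and integrating in $z$ yields $\|a_m\|\le C/m$ and $\|a_m1_{\{\min d\le p^2\}}\|\le Cm^{-1}\tau(\ln m-\ln(p^2+1))$. As $\tau$ is nonincreasing, bounded and integrable on $\R_+$, summation over $m$ gives (\ref{eq:hlow}).

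Sorting (\ref{eq:X}) by the smallest index, we get the orthogonal series $X(n)=k\sum_{m\ge1}\epsilon_{n-m}Q_{n-m}(a_m)$. Thus
\[
S_n=k\sum_{i<n}\epsilon_iQ_i\Big(\sum_{m=\max(1,1-i)}^{n-i}a_m\Big).
\]
For $0\le i<n$, the inner sum differs from $h_N$ by at most $C(1+\ln(N/(n-i)))$ in norm. For $i=-j<0$, its norm is at most $C\ln(1+N/j)$. The squares of these bounds add up to $O(N)$.
\end{proof}

From now on, $T=\ln N$, the integer $p=p(T)$ is given by (A2), and $\delta=1/p$. Note that $\ln p=o(T)$, because $s_T\le T\|\varphi\|$. Let $Jf(y)=(y_1\cdots y_q)^{-1/2}f(\ln y)$. This is an isometry from $L^2(\R^q)$ onto $L^2(\R_+^q)$. By (\ref{eq:profile}),
\[
K_N(y):=JF_T(y)=\int_1^Ng(x,x\one+y)\,dx .
\]
Let $\bar K_N$ equal the average of $K_N$ on each cell of Section \ref{Sec:forms}, and $0$ outside the cells.

\begin{Lem}\label{Lem:kernel}
If $a$ is admissible, then $\|K_N-\bar K_N\|+\|h_N-K_N\|=o(s_T)$.
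\end{Lem}
\begin{proof}
The logarithms of two points of one near or far interval differ by less than $\delta^2$. Hence, if $y$ lies in no cell and $N$ is large, $u=\ln y$ satisfies one of the conditions
\[
\min u\le2\ln p,\qquad |u_j-T|\le3\ln p\ \text{ for some }j,\qquad |u_i-u_j|<\delta^2\ \text{ for some }i\ne j .
\]
By Lemma \ref{Lem:thin}, symmetry and (A2), the norm of $F_T$ on these sets is $o(s_T)$. If $y,y'$ belong to the same cell, then $|K_N(y')-K_N(y)|\le CJA_T\Omega_\delta(y)$. So $|K_N-\bar K_N|\le CJA_T\Omega_\delta$ on the cells, and the first estimate follows from (A2).

For the second, we divide $\R_+^q$ into three parts. On $\{\min y\le p^2\}$, both $h_N$ and $K_N$ have norm $O(\ln p)$, by (\ref{eq:hlow}) and (\ref{eq:low}). Where $\min y>p^2$ and $\lceil y\rceil$ has two equal coordinates, $h_N$ vanishes and $K_N$ has norm $o(s_T)$ by (\ref{eq:strip}). On the remaining set, write
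\[
h_N(y)-K_N(y)=\int_1^N\big(a_{[x]}(\lceil y\rceil)-g(x,x\one+y)\big)\,dx .
\]
The integrand has norm at most $C/x$, so the range $x<p^2$ contributes $O(\ln p)$. For $x\ge p^2$, rounding $x$ and $y$ moves the argument of $\varphi$ in (\ref{eq:profile}) by less than $2\delta^2\le\delta$. It changes the factor in front by a relative amount $O(\delta)$, and $|L-1|\le\rho(\delta)$ at the rounded point. The integrand is therefore bounded by
\[
Cx^{-1}(y_1\cdots y_q)^{-1/2}\,\Omega_\delta(\ln y-(\ln x)\one).
\]
Its integral is at most $CJA_T\Omega_\delta(y)$, whose norm is $o(s_T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:limit}]
Lemmas \ref{Lem:martingale} and \ref{Lem:kernel}, with $s_T\to\infty$, give $\sigma_N^2\sim k^2q!\,Ns_T^2$. They also show that, for $w_N=\bar K_N/(\sqrt{q!}\,s_T)$ and each $t$,
\[
\Big\|Y_N(t)-N^{-1/2}\sum_{0\le i<[Nt]}\epsilon_iQ_i(w_N)\Big\|\to0 .
\]
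By Lemma \ref{Lem:kernel}, the variable $\Lambda_N$ of Theorem \ref{Thm:mixed} differs by $o(1)$ in $L^1$ from
\[
\E\big[I_q(K_N)^2\,\big|\,W(A),\ A\subset(N,\infty)\big]\big/(q!\,s_T^2).
\]
This last variable has the law of $V_T$. Indeed, the unitary map $f\mapsto y^{-1/2}f(T-\ln y)$ sends $L^2(-\infty,0)$ onto $L^2(N,\infty)$, and its $q$-th tensor power sends the kernel of $U_T$ to $K_N$. Theorem \ref{Thm:mixed} now gives the convergence of the finite-dimensional distributions. The subsequences exist because $\E V_T=1$.

Suppose that $\E|\epsilon_0|^r<\infty$ for some $r>2$. Since $|s_{T+b}-s_T|\le|b|\,\|\varphi\|$ and $s_T\to\infty$, the sequence $\sigma_n^2$ is regularly varying with index $1$. Lemma \ref{Lem:forms}(b) and Potter's bounds \cite[Theorem 1.5.6]{BGT} give, for some $\eta>0$ and all large $N$,
\[
\E|S_n/\sigma_N|^r\le C(\sigma_n/\sigma_N)^r\le C(n/N)^{1+\eta},\qquad1\le n\le N .
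\]
By stationarity and \cite[Theorem 10.2]{Bi}, $\mathbb P(\max_{n\le m}|S_n|\ge\lambda\sigma_N)\le C\lambda^{-r}(m/N)^{1+\eta}$ for $m\le N$. Tightness in $D[0,1]$ follows.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:lower}}\label{Sec:p2}

Let $\theta(T)=\|\E[U_T\mid\mathcal G_0]\|^2/\|U_T\|^2$ be the share of the variance of $U_T$ that can be predicted from the past.

\begin{Lem}\label{Lem:var}
$\Var V_T\ge2\theta(T)^2$.
\end{Lem}
\begin{proof}
Choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of the square integrable functionals of $W$ on $\R_+$, with each $\chi_j$ in a fixed Wiener chaos. Then $U_T/\|U_T\|=\sum_jP_j\chi_j$, where each $P_j$ is $\mathcal G_0$-measurable and lies in a fixed chaos. We have $V_T=\sum_jP_j^2$ and $\E P_0^2=\theta(T)$, and $P_0$ has order $q\ge1$. We use two consequences of the product formula. The squares of two multiple Wiener--It\^o integrals, of any orders, have nonnegative covariance \cite{NR}. Also, $\E P^4\ge3(\E P^2)^2$ for every such integral $P$ of order at least $1$ \cite{NP}. Hence
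\[
\Var V_T=\sum_{i,j}\operatorname{Cov}(P_i^2,P_j^2)\ge\Var P_0^2\ge2\theta(T)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:lower}]
(a) If $f$ is bounded with compact support, then $\|A_Tf\|=O(\sqrt T)$. Since $\|A_T(\varphi-f)\|\le T\|\varphi-f\|$, we get $s_T=o(T)$.

For (b) and (c), note that the part of the kernel of $U_T$ having a variable larger than $T$ corresponds to $\{\min u<0\}$ in $F_T$. So (\ref{eq:low}) and stationarity give
\begin{equation}\label{eq:adapted}
\|(U_t-U_s)-\E[U_t-U_s\mid\mathcal G_t]\|\le C\qquad(s<t),
\end{equation}
where $U_s=-\int_s^0\xi$ for $s<0$. Note also that if $V_{\ln N}\to V$ in distribution, then all moments converge. The limit $Y=\sqrt V\zeta$ of $S_N/\sigma_N$ thus satisfies
\begin{equation}\label{eq:fourth}
\E Y=0,\qquad \E Y^2=1,\qquad \E Y^4=3+3\lim\Var V_{\ln N}.
\end{equation}

(b) If $\Var V_T\to0$, then $Y_N\Rightarrow B$ by Theorem \ref{Thm:limit}. Conversely, suppose that $S_N/b_N$ converges to $N(0,1)$. By convergence of types and (\ref{eq:fourth}), each subsequential limit $Y$ is standard normal, $b_N\sim\sigma_N$, and $\Var V_{\ln N}\to0$. This extends to real $T$, because $\|U_T-U_{T'}\|_4\le C$ for $|T-T'|\le1$. By Lemma \ref{Lem:var}, $\theta(T)\to0$. Now (\ref{eq:adapted}) gives
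\[
|\E U_T(U_{T+T'}-U_T)|\le\big(C+\sqrt{\theta(T')}\,\|U_T\|\big)\|U_{T'}\|=o(s_Ts_{T'})
\]
as $\min(T,T')\to\infty$. Therefore $s_{T+T'}^2\sim s_T^2+s_{T'}^2$. It follows that $s_{\lambda T}^2/s_T^2\to\lambda$ for integer $\lambda>0$, and then for rational $\lambda>0$. It also follows that $\liminf s_{\lambda'T}/s_{\lambda T}\ge1$ for $\lambda'>\lambda>0$, which extends the limit to all real $\lambda>0$. So $s_T^2/T$ is slowly varying.

(c) Here $s_T$ is regularly varying with index $H$. Since $U$ has stationary increments, the covariances of $U_{Tt}/\|U_T\|$, $t\in\R$, converge to those of $B_H$. Let $G=\sum_jz_jB_H(t_j)\neq0$ be a finite combination with all $t_j<0$, and let $G_T=\sum_jz_jU_{Tt_j}/\|U_T\|$. By (\ref{eq:adapted}), $G_T$ is within $o(1)$ in $L^2$ of a $\mathcal G_0$-measurable variable. Thus
\[
|\E G_TU_T|/\|U_T\|\le\sqrt{\theta(T)}\,\|G_T\|+o(1),
\]
and so $\liminf\sqrt{\theta(T)}\ge|\E GB_H(1)|/\|G\|$. The supremum of the right side over $G$ is $\sqrt{\theta_H}$. Lemma \ref{Lem:var} and (\ref{eq:fourth}) finish the proof.
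\end{proof}

\subsection{Proof of Theorem \ref{Thm:attain}}\label{Sec:p3}

In this section and the next we write
\[
u=v+t\one,\qquad t=\min u,\qquad m=\max v,\qquad du=dt\,\nu(dv).
\]
If $q=1$, then $\nu$ is the unit mass at $0$. If $q\ge2$, the image of $\nu$ under $m$ has density $q(q-1)m^{q-2}$ on $\R_+$.

\begin{proof}
(a) Let $\kappa=H-1/2$. By the smooth variation theorem \cite[Theorem 1.8.2]{BGT}, there is a smooth function $\Psi$, vanishing on $(-\infty,1]$, such that $\Psi(t)\sim R(t)/\sqrt t$ and $|\Psi^{(j)}(t)|\le Ct^{-j}\Psi(t)$ for $j=1,2$ and large $t$. Take $L\equiv1$ and
\[
\varphi(u)=\Psi'(t)\,(1-m)_+ .
\]
This function is Lipschitz and supported in the tube $\{t\ge1,\ m\le1\}$, so the corresponding $g$ is continuous. Both $\varphi$ and its gradient are $O((1+|u|)^{-b})$ for some $b>1/2$. Hence (A1) holds and $\|\omega_\delta\|=O(\delta)$. Moreover,
\[
F_T(u)=(\Psi(t)-\Psi(t-T))(1-m)_+ ,
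\]
and
\begin{equation}\label{eq:Psi}
\frac{\Psi(Tt)-\Psi(T(t-1))}{\Psi(T)}\longrightarrow\psi_H(t)\quad\text{in }L^2(\R).
\end{equation}
Indeed, the convergence holds for a.e.\ $t$. For small $\eta>0$, Potter's bounds dominate the left side by $C(t_+^{\kappa-\eta}+(t-1)_+^{\kappa-\eta})$ on $t\le2$, and, through the bound on $\Psi'$, by $Ct^{\kappa-1+\eta}$ on $t>2$. Consequently $s_T^2\sim cT\Psi(T)^2\sim cR(T)^2$. The coefficient is admissible by Proposition \ref{Pro:adm}(b), and multiplying $g$ by a constant gives the stated $\sigma_N$.

Split $F_T$ into its parts on $\{\max u<T\}$, on $\{\min u>T\}$, and on the rest. The third part is supported in $\{|u_1-T|\le1\}$, so its norm is $o(s_T)$ by (\ref{eq:slab}). Accordingly
\[
U_T/\|U_T\|=U'+U''+o(1)\quad\text{in }L^2,
\]
where $U'$ is centered and independent of $\mathcal G_0$, and $U''$ is $\mathcal G_0$-measurable. By (\ref{eq:Psi}) and (\ref{eq:theta}), $\|U''\|^2\to\theta_H$. Hence $V_T=1-\theta_H+(U'')^2+o(1)$ in $L^1$.

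Write $U''=\sum_{j\ge0}U_j''$, where $U_j''$ comes from $\{T+j<\min u\le T+j+1\}$. These variables are orthogonal. They are $1$-dependent because $m\le1$ on the support of $F_T$, and $\max_j\|U_j''\|^2\le C/s_T$ by (\ref{eq:slab}). A joint cumulant of four of them vanishes unless their indices are within distance $3$ of each other. By hypercontractivity, the fourth cumulant of $U''$ is thus at most $C\sum_j\|U_j''\|^4\le C/s_T$. A sequence in a fixed Wiener chaos whose variance converges and whose fourth cumulant tends to $0$ is asymptotically normal \cite{NP}. So $U''\to\sqrt{\theta_H}\,\zeta$ in distribution, and Theorem \ref{Thm:limit} applies.

(b) Choose a positive convex $C^1$ function $\Theta$ on $[0,\infty)$, decreasing to $0$, with $\Theta(\ln N)\ge r_N$ for large $N$. Let $\psi=\sqrt{-\Theta'}$ on $[0,\infty)$ and $\psi=0$ elsewhere, and take $L\equiv1$ and $\varphi(u)=\psi(t)(1-m)_+$. On $[0,\infty)$ the function $\psi$ is bounded, nonincreasing and square integrable. Hence (A1) holds and $\|\omega_\delta\|^2=O(\delta)$. By (\ref{eq:positive}) and Proposition \ref{Pro:adm}(b), the coefficient is admissible. For $t>T$ we have $F_T(u)\ge T\psi(t)(1-m)_+$, so $s_T^2\ge cT^2\Theta(T)$. It remains to multiply $g$ by a large constant.
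\end{proof}

\subsection{Proof of Theorem \ref{Thm:threshold}}\label{Sec:p4}

\begin{proof}
The profile of $g_\beta$ is
\[
\varphi_\beta(u)=\prod_{j=1}^q(1+e^{-u_j})^{-1/2}\,\big(1+\ln(1+e^{\max u})\big)^{-\beta}.
\]
We compare it with $\widetilde\varphi(u)=(1+m+t)^{-\beta}1_{\{t>0\}}$. One has
\begin{equation}\label{eq:compare}
|\varphi_\beta(u)-\widetilde\varphi(u)|\le Ce^{-|t|/4}(1+m)^{-\beta}.
\end{equation}
For $t>0$, this holds because the ratio of the two functions is $1+O(e^{-t})$. For $t\le0$, use $\varphi_\beta\le e^{t/2}(1+(m+t)_+)^{-\beta}$ and $1+m\le(1+(m+t)_+)(1+|t|)$. As $\varphi_\beta\ge c\widetilde\varphi$, we see that $\varphi_\beta\in L^2$ if and only if $2\beta>q$. Since $g_\beta$ satisfies the Lipschitz condition of Proposition \ref{Pro:adm}(a), that proposition and its proof give the first assertion of the theorem, and admissibility in (b) and (c).

We shall use two observations. First, by Young's inequality in the variable $t$,
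\begin{equation}\label{eq:young}
\|A_Tf\|\le\sqrt T\,\tn{f},\qquad \tn{f}^2:=\int\Big(\int_\R|f(v+t\one)|\,dt\Big)^2\nu(dv).
\end{equation}
Second, suppose that
\begin{equation}\label{eq:nofar}
\|F_T1_{\{\max u\ge T\}}\|=o(s_T).
\end{equation}
Then $U_T/\|U_T\|$ is within $o(1)$ of a variable independent of $\mathcal G_0$. So $V_T\to1$ in $L^1$, and $Y_N\Rightarrow B$ if $a$ is admissible.

(a) We have $\varphi^*\le C\varphi_\beta$, which gives (A1). By (\ref{eq:compare}), $\int\varphi_\beta\,dt\le C(1+m)^{1-\beta}$, and this belongs to $L^2(\nu)$ because $\beta>(q+1)/2$. The profile $\varphi$ is a.e.\ continuous, so $\tn{\Omega_\delta}\to0$ as $\delta\to0$ by dominated convergence. Put $\Phi(v)=\int_\R\varphi(v+t\one)\,dt$. Then
\begin{equation}\label{eq:flat}
\|F_T-\Phi(v)1_{[0,T]}(t)\|=o(\sqrt T).
\end{equation}
This is clear for a bounded profile with compact support, and follows in general by truncation and (\ref{eq:young}). By Fubini's theorem and (\ref{eq:profile}),
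\[
\|\Phi\|_{L^2(\nu)}^2=2\int_0^\infty\langle\varphi,\varphi(\cdot-s\one)\rangle\,ds=2\int_1^\infty\!\!\int_{\R_+^q}g(1,\one+y)\,g(x,x\one+y)\,dy\,dx=\frac{2C_g}k .
\]
For the last equality, restrict the integral defining $C_g$ to the set where the first coordinate $z$ is the smallest, rescale by $z$, and put $x=1+1/z$. Thus $s_T^2\sim2C_gT/k$, and (A2) holds with $p=\lceil T\rceil$ by (\ref{eq:young}). Since $\int\Phi(v)^2\min(T,m)\,\nu(dv)=o(T)$, (\ref{eq:flat}) also gives (\ref{eq:nofar}).

In (b) and (c), the bounds (\ref{eq:compare}) and (\ref{eq:young}) give $\|F_T-\widetilde F_T\|=O(\sqrt T)$, where
\[
\widetilde F_T(u)=A_T\widetilde\varphi(u)=1_{\{t>0\}}\int_{(t-T)_+}^t(1+m+s)^{-\beta}\,ds .
\]
We shall find that $\|\widetilde F_T\|^2/T\to\infty$, so this difference is negligible.

(b) Let $q=1$, so that $\beta=1$. On $(0,T)$ we have $\widetilde F_T(u)=\ln(1+u)$, with squared norm asymptotic to $T(\ln T)^2$. For $u>T$ we have $\widetilde F_T(u)\le\ln(1+T/(u-T))$, with squared norm $O(T)$.

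Let $q\ge2$, so that $\beta-1=(q-1)/2$. With $z=m+(t-T)_+$, we have $\widetilde F_T^2\le Cz^{1-q}\min(1,T/z)^2$. Separating $t\le T$ from $t>T$, we bound the squared norm on $\{m+t\ge T\}$ by
\[
C\int_0^T\!\!\int_{T-t}^\infty m^{-1}\min(1,T/m)^2\,dm\,dt+C\int_0^\infty\min(1,T/z)^2\,dz=O(T).
\]
On $\{t>0,\ m+t<T\}$,
\[
\widetilde F_T=\frac2{q-1}\Big((1+m)^{(1-q)/2}-(1+m+t)^{(1-q)/2}\Big).
\]
The second term has squared norm $O(T)$ on this set. The first has squared norm
\[
\frac{4q}{q-1}\int_0^T(T-m)\,m^{q-2}(1+m)^{1-q}\,dm\sim\frac{4q}{q-1}\,T\ln T .
\]
In both cases (\ref{eq:nofar}) holds, and Theorem \ref{Thm:limit} gives the stated variances.

(c) As $T\to\infty$,
\[
T^{\beta-1}\widetilde F_T(Tu)=\int_0^1(T^{-1}+\max u-s)^{-\beta}1_{\{\min u>s\}}\,ds\ \uparrow\ f(u):=\int_0^1(\max u-s)^{-\beta}1_{\{\min u>s\}}\,ds .
\]
The kernel $(\max u)^{-\beta}$ on $\R_+^q$ is homogeneous with exponent in $(-(q+1)/2,-q/2)$, and is bounded by $\prod_ju_j^{-\beta/q}$. By \cite[Theorem 3.5 and Remark 3.19]{BT14}, $f\in L^2$. So the convergence holds in $L^2$, and $s_T\sim\|f\|T^H$. Now $f(\one-\cdot)$ is the kernel of $Z(1)$, and a dilation of time preserves $(-\infty,0]$. Hence $V_T$ converges in distribution to $\E[Z(1)^2\mid\mathcal G_0]/\E Z(1)^2$. Theorem \ref{Thm:limit} gives the variance and the limit, which is not Gaussian by Theorem \ref{Thm:lower}(c).
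\end{proof}

\begin{Rem}
We do not claim that admissibility is necessary for the conclusions above. Condition (A1) restricts singularities of $g$ on the diagonals, and (A2) excludes the degenerate case of bounded $s_T$. The bounds of Theorem \ref{Thm:lower} are not asserted outside this class.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BT14} S.~Bai and M.S. Taqqu. Generalized Hermite processes, discrete chaos and limit theorems. \emph{Stochastic Processes and Their Applications}, 124:1710--1739, 2014. arXiv:1309.3241.

\bibitem{BT16} S.~Bai and M.S. Taqqu. The universality of homogeneous polynomial forms and critical limits. \emph{Journal of Theoretical Probability}, 29, 2016. arXiv:1505.03599.

\bibitem{BT17} S.~Bai and M.S. Taqqu. Behavior of the generalized Rosenblatt process at extreme critical exponent values. \emph{The Annals of Probability}, 45:1278--1324, 2017.

\bibitem{BN} D.~Bell and D.~Nualart. Noncentral limit theorem for the generalized Hermite process. \emph{Electronic Communications in Probability}, 22, 2017.

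\bibitem{Bi} P.~Billingsley. \emph{Convergence of Probability Measures}. Second edition, Wiley, 1999.

\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem{BM} P.~Breuer and P.~Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{Journal of Multivariate Analysis}, 13:425--441, 1983.

\bibitem{GN} G.~Gripenberg and I.~Norros. On the prediction of fractional Brownian motion. \emph{Journal of Applied Probability}, 33:400--410, 1996.

\bibitem{HH} P.~Hall and C.C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{IL} I.A. Ibragimov and Yu.V. Linnik. \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, 1971.

\bibitem{NPR} I.~Nourdin, G.~Peccati and G.~Reinert. Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \emph{The Annals of Probability}, 38:1947--1985, 2010.

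\bibitem{NR} I.~Nourdin and J.~Rosi\'nski. Asymptotic independence of multiple Wiener--It\^o integrals and the resulting limit laws. \emph{The Annals of Probability}, 42:497--526, 2014.

\bibitem{NP} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{The Annals of Probability}, 33:177--193, 2005.

\bibitem{PT} V.~Pipiras and M.S. Taqqu. Deconvolution of fractional Brownian motion. \emph{Journal of Time Series Analysis}, 23:487--501, 2002.

\bibitem{Vo} D.~Voln\'y. Martingale approximation and optimality of some conditions for the central limit theorem. arXiv:0912.2864, 2009.

\bibitem{WW} W.B. Wu and M.~Woodroofe. Martingale approximations for sums of stationary processes. \emph{The Annals of Probability}, 32:1674--1690, 2004.

\end{thebibliography}
\end{document}
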